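# Minimal Capacity for Partially Ordered Feature Sets: Subtree and Subgraph Features Cannot Be Compressed

Claude

*Autonomous unpublished manuscript*

**Abstract.** Substructure features are partially ordered and highly redundant, yet linear classifiers built on them have been observed to underfit. We ask whether some other representation could do better. More precisely, we ask for the least dimension, and the least norm-based capacity, of an arbitrary feature map in which every test for a single substructure of size at most $k$ is a linear classifier. If there are $d_k$ such substructures and the instances have polynomial size, three different answers appear. For itemsets and substrings both quantities are polynomial. For strings with elastic edges they are the square root of $d_k$, up to an arbitrarily small error in the exponent. For paths in graphs, subtrees, planar subgraphs and general subgraphs they equal $d_k^{1-o(1)}$. In these cases no kernel and no learned embedding improves on listing all substructures, even in the base of the exponential. For unlabeled trees the optimal base is Otter's constant $2.9557\ldots$. Forster's spectral method cannot give dimension bounds above $\sqrt{d_k}$. We pass this limit with a higher-moment lower bound for sign rank.

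**Key words:** capacity control, partially ordered features, underfitting, graph kernels, sign rank

## 1 Introduction

This paper is about the cost of avoiding underfitting on structured data. Suppose that a compound is toxic exactly when its molecular graph contains one particular fragment. This is about the simplest hypothesis a chemist could state, and a general-purpose representation of molecules should allow a linear classifier to express it, whichever fragment it is. One Boolean feature per fragment achieves this, but the number of features is exponential in the fragment size. That looks wasteful, since a fragment can only occur together with all of its parts. For itemsets it is indeed wasteful: the features for single items already make every itemset test linearly separable.

Rückert [16] studied how this redundancy affects capacity. He derived upper bounds from the number of substructures on each level of the partial order, and found underfitting to be a greater problem than overfitting on molecular data. He proposed patterns with elastic edges as a remedy, and asked about lower bounds and non-linear kernels. Our question is how much any change of features or kernel can achieve. We determine the optimal exponent for the main partial orders of [16]. For strings with elastic edges, the redundancy saves exactly a square root. For subtrees and subgraphs it saves nothing in the exponent. This holds already on instances whose size is about quadratic in the pattern size.

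The two quantities we study are known as dimension complexity (or sign rank) and margin complexity. Ben-David, Eiron and Simon [3] showed by counting that most concept classes have no good linear embedding. Forster [8] gave the spectral bound that underlies the strong dimension bounds for explicit classes, such as [15]; see [2, 10] for the available methods. For $d_k$ concepts his bound never exceeds $\sqrt{d_k}$, so it cannot tell the second of our cases from the third. Bounds linear in the number of concepts are known for classifiers of bounded norm and for squared loss [6, 8, 11, 12], but these do not restrict a classifier that only has to get the signs right. For substructures, Gärtner, Flach and Wrobel [9] proved that the subgraph kernel is hard to compute, and DiCicco and Reichman [7] studied the communication complexity and VC-dimension of subsequence containment. Our bounds are unconditional and apply to all kernels. To our knowledge, neither the exponents $1/2$ and $1$ nor the moment bound behind them were known.

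## 2 Background

Let $\mathcal F$ be a finite set of patterns and $\mathcal X$ a finite set of instances. We write $f\preceq x$ if $f$ occurs in $x$. We set $y_f(x)=1$ in this case and $y_f(x)=-1$ otherwise.

A *representation* is a map $\phi$ from $\mathcal X$ to a real Hilbert space, together with vectors $w_f$, such that
$$y_f(x)\langle w_f,\phi(x)\rangle\ge 1\qquad\text{for all } f\in\mathcal F,\ x\in\mathcal X .$$
A bias term counts as one constant coordinate. The map need not be efficiently computable or related to substructures. We define

- $\operatorname{dim}(\mathcal F,\mathcal X)$ as the least dimension of a representation, and
- $\operatorname{cap}(\mathcal F,\mathcal X)$ as the infimum of $\max_f\|w_f\|^2\cdot\max_x\|\phi(x)\|^2$ over all representations.

The first quantity is the capacity term in VC bounds for linear classifiers. The second is the capacity term in radius-margin bounds. Both can only increase when $\mathcal F$ or $\mathcal X$ grows.

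If every instance contains at most $s$ patterns, then
$$\operatorname{dim}\le 2s+1,\qquad \operatorname{cap}\le 5(s+1). \tag{1}$$
For the second bound, take the usual bit vector with a constant coordinate, and $w_f=(-1,2e_f)$. For the first, which goes back to [1], assign distinct integers $z_f$ to the patterns. Let $\phi(x)$ be the coefficient vector of the polynomial $1-2\prod_{f\preceq x}(z-z_f)^2$, and let $w_f=(1,z_f,\dots,z_f^{2s})$.

Graphs are simple and carry vertex labels from a fixed set of size $l\ge1$. Unless stated otherwise they are undirected and connected. Occurrence means the existence of an injective vertex map that preserves labels and edges. The size of a graph is its number of edges, and the size of a string or string pattern is its number of letters. We write $\mathcal F_k$ for the patterns of size at most $k$ up to isomorphism, $d_k=|\mathcal F_k|$, and $\mathcal X_n$ for the instances of size at most $n$. Further, $[m]=\{1,\dots,m\}$ and $\log$ has base two.

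We use two published results.

**Forster's normalization [8].** Let $w_1,\dots,w_N\in\mathbb R^D$, $N\ge D$, be such that any $D$ of them are linearly independent. Then there is an invertible matrix $A$ such that the unit vectors $\hat w_i=Aw_i/\|Aw_i\|$ satisfy $\sum_i\hat w_i\hat w_i^T=(N/D)I$.

**Bonami's inequality ([4]; [13, Theorem 9.21]).** If $Q$ is a polynomial of degree at most $r$ in independent uniform signs and $t\ge2$, then $(\mathbf E|Q|^t)^{1/t}\le(t-1)^{r/2}(\mathbf EQ^2)^{1/2}$.

## 3 Compressing Ordered Feature Sets

We first prove a general lower bound on the dimension and identify a configuration for which it is nearly tight. The same configuration forces a large norm under a fixed distribution. We then locate it in the various partial orders.

### 3.1 Distribution-Independent Capacity

**Theorem 1.** *Let $|\mathcal F|=N$ and $t\ge2$. Suppose that there are a random instance $x$ and a number $K$ with*
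$$\Big(\mathbf E\Big|\sum_f c_f\,y_f(x)\Big|^t\Big)^{1/t}\le K\|c\|_2\qquad\text{for all }c\in\mathbb R^{\mathcal F}.$$
*Then*
$$\operatorname{dim}(\mathcal F,\mathcal X)\ge (N/K^2)^{t/(t+2)} .$$

*Proof.* Take a representation in $\mathbb R^D$. Choosing a coordinate vector for $c$ shows that $K\ge1$, so we may assume $D\le N$. We only use the finitely many strict inequalities $y_f(x)\langle w_f,\phi(x)\rangle>0$. They survive a small perturbation that puts the $w_f$ in general position. They also survive Forster's normalization, if we replace $\phi$ by $A^{-T}\phi$. Hence we may assume that $\|w_f\|=1$ and $\sum_fw_fw_f^T=(N/D)I$.

The matrix $\Pi_{fg}=(D/N)\langle w_f,w_g\rangle$ is then the orthogonal projection onto the space $\{(\langle w_f,z\rangle)_f: z\in\mathbb R^D\}$. Consequently
$$|\Pi_{fg}|\le D/N,\qquad \sum_g\Pi_{fg}^2=\Pi_{ff}=D/N. \tag{2}$$

Fix an instance $x$ and let $y=(y_f(x))_f$. Let $v$ be the positive multiple of $(\langle w_f,\phi(x)\rangle)_f$ with $\|v\|_1=1$. Since $v=\Pi v$, the first part of (2) gives $|v_f|\le D/N$. Since $v$ has the sign pattern $y$,
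$$1=\langle v,y\rangle=\langle v,\Pi y\rangle\le\sum_f|v_f|\,|(\Pi y)_f| .$$
The numbers $|v_f|$ sum to one, so Jensen's inequality yields
$$1\le\sum_f|v_f|\,|(\Pi y)_f|^t\le\frac DN\sum_f|(\Pi y)_f|^t .$$
Now take the expectation over $x$ and apply the hypothesis to each row of $\Pi$. The second part of (2) gives $1\le DK^t(D/N)^{t/2}$, which is the claim. ∎

The case $t=2$ is Forster's bound. As $t$ grows, the exponent rises from $1/2$ towards $1$. The step of moving the projection onto the sign vector and taking high moments resembles an argument of Cohen and Peng [5] for $\ell_1$ row sampling.

We apply the theorem to the following configuration. A *parity system of shape $(m,r)$* consists of patterns $f_u$, indexed by a nonempty set $U\subseteq[m]^r$, and of instances $x_a$, one for every list $a$ of tables $a_1,\dots,a_r:[m]\to\{-1,1\}$, such that
$$y_{f_u}(x_a)=a_1(u_1)\,a_2(u_2)\cdots a_r(u_r). \tag{3}$$
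Unless stated otherwise, $U=[m]^r$. The sign matrix in (3) is essentially Sherstov's pattern matrix of the parity function [17].

**Corollary 1.** *If $(\mathcal F,\mathcal X)$ contains a parity system of shape $(m,r)$ with $m\ge3$, then*
$$\operatorname{dim}(\mathcal F,\mathcal X)\ge\frac{|U|}{(6\ln m)^r}.$$

*Proof.* Choose all table entries independently and uniformly. The functions (3) are distinct multilinear monomials of degree $r$, so they are orthonormal. By Bonami's inequality, Theorem 1 applies to these patterns with $N=|U|$ and $K^2=(t-1)^r$. For $t=2\ln m$ we obtain
$$(N/K^2)^{t/(t+2)}\ge NK^{-2}N^{-2/t}\ge N(2\ln m)^{-r}e^{-r}.\qquad∎$$

For $U=[m]^r$, Forster's bound is $m^{r/2}$, the corollary gives $(m/(6\ln m))^r$, and the trivial upper bound is $m^r$. In particular, for fixed $r$, the parities of $r$ out of $p$ bits have dimension complexity $p^{r-o(1)}$.

### 3.2 Distribution-Dependent Capacity

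The generalization bound in [16, Theorem 3] is proved by controlling $\|w\|^2\,\mathbf E\|\phi(x)\|^2$. On a parity system, a small value of this same quantity forces underfitting. The argument is a standard use of orthogonality (compare [6, 8, 12]).

**Proposition 1.** *Consider a parity system with $N=|U|$ patterns, and let $x=x_a$ with uniform tables. Let $\phi$ be any map into a Hilbert space and let $0<\delta<1$. For all but at most $\delta N$ of these patterns $f$, every $w$ satisfies*
$$\mathbf E\max\{0,\,1-y_f(x)\langle w,\phi(x)\rangle\}\ \ge\ 1-\sqrt{\frac{\|w\|^2\,\mathbf E\|\phi(x)\|^2}{\delta N}} .$$
*Moreover, $\operatorname{cap}(\mathcal F,\mathcal X)\ge N$.*

*Proof.* Put $\mu_f=\mathbf E[y_f(x)\phi(x)]$. Bessel's inequality, applied in every coordinate, gives $\sum_f\|\mu_f\|^2\le\mathbf E\|\phi(x)\|^2$. So at most $\delta N$ patterns have $\|\mu_f\|^2>\mathbf E\|\phi(x)\|^2/(\delta N)$. The expected hinge loss is at least $1-\langle w,\mu_f\rangle$, which proves the first claim. For the second, some $f$ has $\|\mu_f\|^2\le\mathbf E\|\phi(x)\|^2/N$, while a representation requires $\langle w_f,\mu_f\rangle\ge1$. ∎

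### 3.3 Minimal Capacity for Various Partial Orders

We begin with itemsets over $p$ items. Let $\phi(x)$ consist of a constant one and the indicators of the items missing from $x$. Give the constant the weight $1$ and each item of $f$ the weight $-2$. This represents all $2^p$ itemsets, so
$$\operatorname{dim}\le p+1,\qquad\operatorname{cap}\le(p+1)(4p+1).$$
Substrings are also cheap. A string of length $n$ has at most $nk$ nonempty substrings of length at most $k$, so (1) gives polynomial bounds.

Next we add elastic edges to strings. A pattern with $q$ elastic edges has the form $v_0*v_1*\dots*v_q$ with nonempty words $v_i$. It occurs in $x$ if these words occur in $x$ in this order and without overlap. Ordinary subsequences are the patterns in which every $v_i$ is a single letter.

**Theorem 2.** *Consider strings over an alphabet of size $h\ge2$.*

*(a) Fix $h$ and allow at most $q(k)$ elastic edges, where $k/\log k\le q(k)=o(k)$. For every $\varepsilon>0$ there is a $C$ such that, if $k^C\le n\le2^{o(k)}$ and $k$ is large, both $\operatorname{dim}(\mathcal F_k,\mathcal X_n)$ and $\operatorname{cap}(\mathcal F_k,\mathcal X_n)$ lie between $d_k^{1/2-\varepsilon}$ and $d_k^{1/2+\varepsilon}$.*

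*(b) Fix $h$ and allow at most a fixed number $q$ of elastic edges. If $n\to\infty$, $k/\log n\to\infty$ and $k=n^{o(1)}$, then $\operatorname{dim}(\mathcal F_k,\mathcal X_n)=n^{\lfloor q/2\rfloor+1+o(1)}$.*

*(c) For ordinary subsequences with fixed $k$, $h\to\infty$ and $n\ge kh$, we have $\operatorname{dim}(\mathcal F_k,\mathcal X_n)=h^{\lceil k/2\rceil+o(1)}$.*

The square root arises because the two halves of a pattern interact only through the comparison of two positions, which a linear classifier can perform. By part (b), every second elastic edge raises the exponent of $n$ by one.

For trees there is no such saving. Call a class of connected labeled graphs *bridge-closed* if it contains a one-vertex graph, and if joining two disjoint members by one edge always gives a member.

**Theorem 3.** *Let patterns and instances come from the same bridge-closed class, and suppose that $d_k\le2^{O(k)}$. For every fixed $\varepsilon>0$ and all $n\ge k^{2+\varepsilon}$,*
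$$\operatorname{dim}(\mathcal F_k,\mathcal X_n)=d_k^{1+o(1)},\qquad\operatorname{cap}(\mathcal F_k,\mathcal X_n)=d_k^{1+o(1)} .$$

The theorem covers trees, outerplanar graphs, planar graphs and graphs of bounded treewidth. For unlabeled trees, both quantities are $(2.9557\ldots)^{k+o(k)}$ by [14]. The proof also applies to rooted trees, whether or not an occurrence must preserve the root.

The small instance size is the point of the statement. Exponentially large instances could simply list any desired set of patterns. With polynomial size there are only $2^{\operatorname{poly}(k)}$ instances, so shattering gives only polynomial lower bounds.

When the instances are graphs, even path features are incompressible, and almost linear instance size suffices. In the directed case this holds for every selection of paths, for instance the output of a mining algorithm.

**Theorem 4.** *Fix $l\ge2$ and $\varepsilon>0$, and let $n\ge k^{1+\varepsilon}$.*

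*(a) For path patterns in graphs, both $\operatorname{dim}(\mathcal F_k,\mathcal X_n)$ and $\operatorname{cap}(\mathcal F_k,\mathcal X_n)$ equal $l^{k+o(k)}=d_k^{1+o(1)}$.*

*(b) Let $\mathcal G$ be any set of directed labeled paths with $k$ vertices. On directed acyclic graphs with at most $n$ vertices and edges, both quantities are at least $|\mathcal G|\,2^{-o(k)}$, uniformly in $\mathcal G$.*

Finally we turn to general subgraphs. Their factorial growth is the reason why the capacity estimate in [16] diverges. The next theorem shows that no representation avoids this growth, and it gives the dependence on the instance size.

**Theorem 5.** *Let patterns and instances be arbitrary connected graphs. Fix $l\ge1$ and $\gamma>0$, and let $n=\lceil k^{1+\gamma}\rceil$. Then both $\operatorname{dim}(\mathcal F_k,\mathcal X_n)$ and $\operatorname{cap}(\mathcal F_k,\mathcal X_n)$ equal*
$$k^{(\min\{\gamma,1\}+o(1))\,k}.$$
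*For $\gamma\ge1$ this is $d_k^{1+o(1)}$.*

Theorems 2 to 5 are proved in the Appendix.

## 4 Consequences for Feature Generation

### 4.1 Underfitting

Consider trees or graphs of size $k^{2+\varepsilon}$, and fix $\eta>0$. Let $\phi$ be any feature map with $D\le d_k^{1-\eta}$ coordinates, such as a hashed fingerprint or the last layer of a pretrained network. For large $k$, some single substructure test is not linearly separable under $\phi$. By Carathéodory's theorem, a noise-free training set of at most $D+1$ instances already shows this.

Infinite-dimensional kernels pay in the norm instead. Our proofs construct parity systems with $d_k^{1-o(1)}$ patterns. Each defines a balanced, noise-free problem under one fixed distribution. Suppose that $\|w\|^2\,\mathbf E\|\phi(x)\|^2\le d_k^{1-\eta}$. By Proposition 1, almost all of these problems then have hinge loss at least $1-o(1)$, which is asymptotically no better than the loss of $w=0$. The kernel may even be chosen with knowledge of the distribution.

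### 4.2 Elastic Edges and Class-Dependent Features

Elastic edges can help on particular datasets, as the experiments in [16] show. Since our bounds hold for all feature maps, however, adding elastic patterns cannot lower the exponent needed for ordinary subtree or subgraph concepts.

Looking at the class labels does help. A learner that searches for one pattern consistent with the training data reaches error $\varepsilon$ with probability $1-\delta$ from $\varepsilon^{-1}\ln(d_k/\delta)$ examples, by the union bound. The search may be expensive, but its capacity term is $\ln d_k$ instead of $d_k^{1-o(1)}$. This gives a statistical reason for class-correlated feature generation, which [16] used for reasons of running time.

## 5 Conclusion

We determined how much of the redundancy in partially ordered feature sets can be removed without losing single substructure concepts. Measured against the number of patterns, the optimal exponent is $0$ for itemsets and substrings, $1/2$ for strings with a sublinear number of elastic edges as in Theorem 2(a), and $1$ for paths, subtrees and subgraphs. In the last case the plain bit vector is optimal in the exponent among all representations.

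The hard instances are constructed, so the results limit general-purpose representations and do not predict the accuracy on a given chemical dataset. Two questions remain open. First, our dimension bounds concern exact separation and our average-case bounds concern the hinge loss. We do not obtain a constant lower bound on the zero-one error of classifiers with unrestricted norm. Second, we do not know the exponent for ordinary subsequences when the alphabet is fixed and $k$ grows.

## 6 Appendix

In each proof we construct a parity system. The lower bounds then follow from Corollary 1 and Proposition 1.

### 6.1 Proof of Theorem 2

*Upper bounds.* Split every pattern, at an elastic edge or at one end, into a left part $g$ and a right part $g'$. Either part may be empty. Suppose that every instance contains at most $s$ of the left parts and at most $s$ of the right parts. We claim that
$$\operatorname{dim}\le4s+2,\qquad\operatorname{cap}\le3(2s+1)(2n+3)^2. \tag{4}$$

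Let $\alpha_x(g)$ be $n+1$ minus the length of the shortest prefix of $x$ containing $g$. Let $\beta_x(g')$ be the starting position of the shortest suffix containing $g'$; this is $|x|+1$ for the empty part. Set these numbers to zero for parts that do not occur. Both lie in $[0,n+1]$, and the pattern occurs exactly if $\alpha_x(g)+\beta_x(g')\ge n+2$. Thus
$$\phi(x)=(2n+3,\,2\alpha_x,\,2\beta_x),\qquad w_f=(-1,e_g,e_{g'})$$
is a representation. This proves the bound on $\operatorname{cap}$.

For the dimension, assign distinct integers $z_g$ to the left parts. There is a polynomial of degree at most $2s$ that equals $2\alpha_x(g)-(2n+3)$ at $z_g$ when $g\preceq x$, and is at most $-(2n+3)$ at the other $z_g$. To obtain it, interpolate and subtract a large multiple of $\prod_{g\preceq x}(z-z_g)^2$. Likewise, there is a polynomial that equals $2\beta_x(g')$ on the right parts that occur and is nonpositive on the others. The sum of the two evaluations equals the previous score when both parts occur, and is at most $-1$ otherwise. It is linear in the $4s+2$ coefficients. This proves (4).

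In (a) there are $2^{o(k)}$ ways to place the elastic edges, so $d_k=h^{k+o(k)}$. Split after the first word that brings the number of letters to at least $k/2$, or at the end if there is none. The right part has at most $k/2$ letters. The left part consists of fewer than $k/2$ letters followed by one word, and this word must be one of at most $nk$ substrings of $x$. Hence $s\le nk\,h^{k/2+o(k)}$.

In (b), put at most $\lfloor q/2\rfloor+1$ words on each side, which gives $s\le(nk+1)^{\lfloor q/2\rfloor+1}$. In (c), split in the middle, which gives $s\le(h+1)^{\lceil k/2\rceil}$.

*A parity system for subsequences.* Use the $(2r-1)m$ letters $L_{i,v}$, $R_{i,v}$ and $M_v$, where $i\in[r-1]$ and $v\in[m]$. Define
$$f_u=L_{1,u_1}*\dots*L_{r-1,u_{r-1}}*M_{u_r}*R_{r-1,u_{r-1}}*\dots*R_{1,u_1}.$$
To define $x_a$, let $\theta=1/(4r)$ and place letters on the real line. For every integer $z$, place

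- $L_{i,v}$ at $z+a_i(v)\,i\theta$,
- $R_{i,v}$ at $z+\frac12+a_i(v)\,i\theta$,
- $M_v$ at $z+\frac14$, provided that $(-1)^za_r(v)=1$.

Read the letters in the open interval $(0,r-\frac12)$ from left to right, breaking ties arbitrarily. Each letter occurs at most $r$ times. Two different letters of one pattern never share a position.

Let $c_i$ be the number of $j\le i$ with $a_j(u_j)=-1$. Match the $L$-letters greedily from the left, starting at $0$. We claim that the $i$-th one is matched within distance $i\theta$ of $c_i$. Indeed, the previous position is within $(i-1)\theta$ of $c_{i-1}$. If $a_i(u_i)=1$, the next copy is at $c_{i-1}+i\theta$. If $a_i(u_i)=-1$, the point $c_{i-1}-i\theta$ has already been passed, and the next copy is at $c_{i-1}+1-i\theta$.

In the same way, match the $R$-letters greedily from the right, starting at $r-\frac12$. Here the sign $1$ forces a move to the next half-integer, and the sign $-1$ does not. So the $i$-th one is matched within $i\theta$ of $r-\frac12-(i-c_i)$.

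After $r-1$ steps, the two positions are at distance less than $1/4$ from $c_{r-1}$ and $c_{r-1}+\frac12$, respectively. The only possible position of an $M$-letter between them is $c_{r-1}+\frac14$. Therefore $f_u\preceq x_a$ exactly if $(-1)^{c_{r-1}}a_r(u_r)=1$. This is (3).

For (c), take $r=\lceil k/2\rceil$ and $m=\lfloor h/k\rfloor$. The instances have length at most $kh$.

*A fixed alphabet.* Call two of the letters $0$ and $1$. Given $b$, let $\rho=\lceil\log b\rceil+1$. By the union bound, at least $h^b/2$ words $v$ of length $b$ have no $\rho$ consecutive zeros. Encode the letters above by distinct codewords $0^\rho1v1$ built from such words. They have length $b'=b+\rho+2$, and there are enough of them for $m=\lfloor h^b/(4r)\rfloor$.

In a concatenation of codewords, $0^\rho$ occurs only at the start of a codeword. Every occurrence of a codeword is therefore aligned, and (3) is preserved. The encoded patterns have $(2r-1)b'$ letters and $2r-2$ elastic edges. The encoded instances have length at most $rb'h^b$.

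For (a), let $b=\lceil C'\log k\rceil$ with a constant $C'>1$, and let $r$ be maximal with $(2r-1)b'\le k$. There are at most $k/\log k$ elastic edges, and the instances have length $k^{O(C')}$. Moreover $rb=(\frac12+o(1))k$ and $\log m\ge(1-1/C'-o(1))\,b\log h$. Both lower bounds are thus at least $h^{(1-1/C'-o(1))k/2}$. It remains to choose $C'$ large.

For (b), take $r=\lfloor q/2\rfloor+1$ and $b=\lfloor\log_h(n/\log^2n)\rfloor$. For large $n$ the size constraints hold, and $m=n^{1-o(1)}$. ∎

### 6.2 Proof of Theorem 3

The upper bounds follow from (1).

*Growth rate.* Let $T_b$ be the number of rooted members of the class with exactly $b$ edges, up to isomorphism. For $b\le b'$, join the roots of members with $b$ and $b'$ edges and keep the first root. The new edge is the only bridge at the root whose far side has $b'$ edges. Hence $T_{b+b'+1}\ge T_bT_{b'}$. By Fekete's lemma, $T_b=c^{b+o(b)}$ for some $c$, which is finite by assumption. We have $c>1$ because the class contains all trees on one label. A member with $b$ edges has at most $b+1$ rootings, so $d_k=c^{k+o(k)}$.

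*Construction.* Let $r$ be the power of two with $k/(2\sqrt{\log k})<r\le k/\sqrt{\log k}$. Put $b=\lfloor k/r\rfloor-5$ and $m=\lfloor T_b/3\rfloor$. Then $m=k^{o(1)}$, and $m\ge b\ge3$ for large $k$. Choose pairwise non-isomorphic rooted members $B_{\tau,v}$ with $b$ edges, for $\tau\in\mathbb Z_3$ and $v\in[m]$. Since they are connected and have equally many edges, none has a root-preserving embedding into another.

Write $\langle G_1,\dots,G_p\rangle$ for a new root joined to the roots of disjoint copies of $G_1,\dots,G_p$. New vertices carry the label of the one-vertex member, so we stay within the class. Each $G_i$ is connected and avoids the new root. Therefore a root-preserving embedding of $\langle G_1,\dots,G_p\rangle$ into $\langle H_1,\dots,H_{p'}\rangle$ amounts to root-preserving embeddings of the $G_i$ into distinct $H_j$.

Color the dyadic subintervals of $[r]$ as follows. The whole interval has color $0$. The halves $I'$ and $I''$ of an interval $I$ have the colors $\tau(I)+1$ and $\tau(I)+2$ in $\mathbb Z_3$. Given $u$, $a$ and a sign $\sigma$, define for singletons
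$$F_{\{i\}}=\langle B_{\tau(\{i\}),u_i}\rangle,\qquad X^\sigma_{\{i\}}=\langle B_{\tau(\{i\}),v}: a_i(v)=\sigma\rangle,$$
and for longer intervals
$$F_I=\big\langle\langle F_{I'},F_{I''}\rangle\big\rangle,\qquad X_I^\sigma=\big\langle\langle X_{I'}^{+},X_{I''}^{\sigma}\rangle,\ \langle X_{I'}^{-},X_{I''}^{-\sigma}\rangle\big\rangle .$$
The instances follow the classical quadratic-size formula for parity. The patterns stay linear in size, because they choose only one branch at each disjunction.

We prove two statements about root-preserving embeddings, for intervals with $|I|=|J|$.

1. If $F_I$ embeds into $X_J^\sigma$, then $\tau(I)=\tau(J)$.
2. $F_I$ embeds into $X_I^\sigma$ exactly if $\prod_{i\in I}a_i(u_i)=\sigma$.

For singletons, both follow from the choice of the $B_{\tau,v}$. For longer intervals, an embedding selects one of the two branches and matches the halves of $I$ bijectively to the halves of $J$. By induction it preserves their colors. Thus $\{\tau(I)+1,\tau(I)+2\}=\{\tau(J)+1,\tau(J)+2\}$, which gives the first statement. If $I=J$, the halves cannot be exchanged because their colors differ. By induction, an embedding then exists exactly if the products over $I'$ and $I''$ are $(1,\sigma)$ or $(-1,-\sigma)$. This gives the second statement.

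Obtain $f_u$ from $F_{[r]}$, and $x_a$ from $X^+_{[r]}$, by attaching $m+2$ leaves to the root. The root of $f_u$ has degree $m+3$, whereas all non-root vertices of $x_a$ have degree at most $m+1$. Every embedding therefore preserves the root. The new leaves of the instance can receive the new leaves of the pattern, but not its remaining branch. So (3) holds.

*Sizes.* The patterns have at most $r(b+4)+m+2\le k$ edges for large $k$. Let $E_j$ be the largest number of edges of an $X_I^\sigma$ with $|I|=2^j$. Then $E_0\le m(b+1)$ and $E_{j+1}\le4E_j+6$. The instances thus have $O(r^2mb)=k^{2+o(1)}$ edges. Finally, $rb=(1-o(1))k$, so
$$\Big(\frac m{6\ln m}\Big)^r=c^{(1-o(1))k}=d_k^{1-o(1)}.\qquad∎$$

*Remark.* Exponential lower bounds do not need large degrees. Take $m=2$, let the six $B_{\tau,v}$ be single vertices with distinct labels, and mark the root by a label of its own instead of by leaves. The instances are then trees of maximum degree three, and the patterns have $4r-3$ edges. Theorem 1 with $t=2$ gives $\operatorname{dim}\ge2^{r/2}$, and Proposition 1 gives $\operatorname{cap}\ge2^r$.

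### 6.3 Proof of Theorem 4

Let $b=\lceil\sqrt{\log k}\rceil$ and $m=l^b$. Identify $[m]$ with the label words of length $b$, and call two of the labels $0$ and $1$.

(a) We have $d_k=l^{k+o(k)}$, so (1) gives the upper bounds. Let $f_u$ be the path labeled
$$0^{b+1}\;1u_11\,00\;1u_21\,00\ \cdots\ 1u_r1\,00\;1,$$
where $r$ is maximal such that this path has at most $k$ edges.

The instance $x_a$ has a start hub $H_0^+$, which is a path of $b+1$ zeros with one end called its exit. For $i\in[r]$ and each sign $\sigma$, it has a hub $H_i^\sigma$ of two adjacent zeros, called its entry and its exit. For every hub $H_{i-1}^\sigma$ with $i\le r$ and every word $v$, add a new path labeled $1v1$. Join its first vertex to the exit of $H_{i-1}^\sigma$ and its last vertex to the entry of $H_i^{\sigma a_i(v)}$. Attach a leaf labeled $1$ to the exit of $H_r^+$, and keep the connected component of the start hub.

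The start hub is the only connected set of $b+1$ zeros, and only its exit has neighbors labeled $1$. So an embedding of $f_u$ traverses it and arrives at its exit. From the exit of $H_{i-1}^\sigma$, it must follow an outgoing path to its end, and this path must be labeled $1u_i1$. The next two zeros take it through the entry to the exit of $H_i^{\sigma a_i(u_i)}$. The last letter can be matched exactly if the final hub is $H_r^+$. This is (3).

The instances have $O(rmb)=k^{1+o(1)}$ edges. Since $rb=(1-o(1))k$, we have $m^r=l^{k-o(k)}$ and $(6\ln m)^r=2^{o(k)}$.

(b) Cut the $k$ positions into $r=\lceil k/b\rceil$ consecutive blocks of length at most $b$. This identifies $\mathcal G$ with a subset $U$ of $[m]^r$.

The instance has $k$ layers. Layer $j$ has the vertices $(j,v,\sigma)$. Here $v$ is a word that fills the current block up to position $j$, and $\sigma$ is a sign, restricted to $1$ in the first block. The label of the vertex is the last letter of $v$. Within a block, an edge appends one letter to $v$. At the end of block $i<r$, edges lead from $(j,v,\sigma)$ to $(j+1,v',\sigma a_i(v))$ for all single letters $v'$. In the last layer, keep only the vertices with $\sigma a_r(v)=1$.

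A directed path with $k$ vertices meets every layer and is determined by its labels. Hence (3) holds. The instance has $O(kl^{b+1})=k^{1+o(1)}$ vertices and edges, and again $(6\ln m)^r=2^{o(k)}$. ∎

### 6.4 Proof of Theorem 5

*Upper bounds.* An instance contains at most $n+1+(en/k)^k=k^{(\gamma+o(1))k}$ patterns. Moreover, a pattern is described by a labeled spanning tree, for which there are $2^{O(k)}$ choices, and by at most $k$ further edges among at most $(k+1)^2$ pairs. Hence $d_k\le k^k2^{O(k)}$. Now apply (1).

For the lower bounds we may assume $\gamma\le1$, by monotonicity. The case $\gamma=1$ will also show that $d_k=k^{k+o(k)}$.

*Construction with auxiliary labels.* Put $g=\lceil\sqrt{\log k}\rceil$ and $m=\lfloor k^\gamma/4^g\rfloor$. We build a parity system of shape $(m,Rg)$, with tables $a_{ij}$ indexed by $[R]\times[g]$. The number $R$ is chosen below. For now we use eight labels: *anchor, name, spacer, start, reader, entry, exit* and *accept*.

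All patterns and instances contain the same directory path. It begins with an anchor and then alternates between names and spacers. Its $gm$ names are denoted $v_{j,p}$, for $j\in[g]$ and $p\in[m]$.

The pattern $f_u$ has a second path. It consists of a start vertex, then $R$ repetitions of reader, entry and exit, and then an accept vertex. Its $i$-th reader is joined to $v_{j,u_{ij}}$ for every $j\in[g]$.

The instance $x_a$ has a start vertex $O_0^+$. For $i\in[R]$ and each sign $\sigma$, it has an entry $I_i^\sigma$ joined to an exit $O_i^\sigma$. An accept vertex is joined to $O_R^+$. For every vertex $O_{i-1}^\sigma$ with $i\le R$ and every $\pi\in\{-1,1\}^g$, there is a reader joined to

- the vertex $O_{i-1}^\sigma$,
- the entry $I_i^{\sigma\pi_1\cdots\pi_g}$, and
- all names $v_{j,p}$ with $a_{ij}(p)=\pi_j$.

Patterns and instances are connected. The anchor, names and spacers of the instance induce exactly the directory path, so every embedding fixes this path pointwise. It also maps the start vertex to $O_0^+$.

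Suppose that the second path has reached $O_{i-1}^\sigma$. The edges from the $i$-th reader to the directory force $\pi_j=a_{ij}(u_{ij})$ for all $j$, and exactly one adjacent reader has this $\pi$. The next two vertices must then be the entry and the exit of level $i$ with sign $\sigma\prod_ja_{ij}(u_{ij})$. The accept vertex can be matched exactly if the product of all selected table entries is $1$. This is (3).

*Removing the labels.* The instance has no triangle. Indeed, the neighbors of a reader are pairwise non-adjacent, and deleting the readers leaves a forest.

In all patterns and instances, give each vertex with the $j$-th auxiliary label a new cycle of length $j+3$, and join it to all vertices of this cycle. Then give all vertices the same label. In an instance, the neighborhood of a new vertex induces a path. The neighborhood of an old vertex induces its own cycle and isolated vertices. An embedding must therefore map each old vertex to an old vertex with the same auxiliary label. Conversely, every embedding of the labeled graphs extends to the cycles. So (3) is preserved.

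*Sizes.* For an absolute constant $C_0$, a pattern has at most $Rg+C_0(R+gm)$ edges. Choose
$$R=\Big\lfloor\frac{k-C_0gm}{g+C_0}\Big\rfloor .$$
Then the patterns have at most $k$ edges. Since $gm=o(k)$ and $g\to\infty$, we have $Rg=(1-o(1))k$. An instance has $O(R\,2^ggm)=O(k^{1+\gamma}2^{-g})$ edges, which is at most $n$ for large $k$. Finally, $m=k^{\gamma-o(1)}$ gives
$$\Big(\frac m{6\ln m}\Big)^{Rg}=k^{(\gamma-o(1))k}.\qquad∎$$
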